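\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand\eps{\varepsilon}
\newcommand\Erw{\mathbb E}
\renewcommand\Pr{\mathbb P}
\newcommand\mc{m_{\mathrm{count}}}
\newcommand\KL[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand\hel{\operatorname{hel}}
\newcommand\cost{\operatorname{cost}}

\begin{document}

\title{The price of few stages in adaptive group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider noiseless group testing with a known number $k=\Theta(n^\theta)$ of infected individuals, chosen uniformly among $n$, who must all be identified with high probability. Hahn-Klimroth and Loick showed that two stages attain the counting bound $\log_2\binom nk$ up to a factor $1+o(1)$. We study how small the additive excess can be. For fixed $r\geq3$ and $\theta>1-1/r$, every $r$-stage algorithm has excess at least $n^{1-(r-1)(1-\theta)-o(1)}$. For two stages and $\theta>1/2$, the optimal excess is $k(k/n)^{1-\ln2}$ up to a polylogarithmic factor; the upper bound uses exhaustive search. Both lower bounds rest on a phase transition at $\theta=1/2$. Above it, an algorithm with boundedly many stages and excess $k^{1-\Omega(1)}$ can perform only $k^{1-\Omega(1)}$ tests in its last stage. Below it, the last stage of such an algorithm can contain $\Omega(k\log n)$ tests.
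\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Group testing, introduced by Dorfman \cite{Dorfman}, asks us to find $k$ infected individuals among $n$ by pooled tests. A test is a set of individuals, and it is positive if and only if it contains an infected one. Since $m$ tests have at most $2^m$ outcomes, an algorithm finds a uniformly random infected set with probability at most $2^m/\binom nk$ \cite{BJA}. The benchmark is therefore the counting bound
\[
\mc=\log_2\binom nk .
\]
Hahn-Klimroth and Loick \cite{HKL}, see also \cite{CGHL}, proved that for $k\sim n^\theta$ and every $\theta\in(0,1)$, two stages and $(1+\eps)\mc$ tests suffice. They concluded that further stages need not be considered.

This leaves two questions about their algorithm. The first is how far the excess $\eps\mc$ can be reduced, with two stages or with any fixed number of them. The second concerns its shape. Almost all tests are made in the first stage, and the second stage only repairs a few mistakes. Could the work be shared more evenly?

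The questions turn out to be linked. For $\theta>1/2$ we show that the uneven shape is forced once the excess is polynomially smaller than $k$. More generally, we bound the size of any stage in terms of the excess and the number of tests that follow it. When the excess is small enough, this pushes nearly all tests into the first stage. The outcomes of so many parallel tests are necessarily correlated, and the correlation is paid for with additional tests.

\subsection{Results and notation}
Fix $\theta\in(0,1)$, let $k=\Theta(n^\theta)$, and put
\[
p=k/n,\qquad \ell=\log n .
\]
Logarithms and entropies are natural unless a base is shown. The infected set $\sigma$ is a uniformly random $k$-subset of $[n]$, and $k$ is known. We call $k$-subsets \emph{configurations}. An \emph{$r$-stage algorithm with budget $m$} performs $r$ batches of tests, each chosen in the light of the earlier outcomes, and at most $m$ tests in total. It \emph{succeeds} if it outputs $\sigma$. It may be randomised, and its running time is unrestricted. An algorithm that respects its budget only with probability $1-o(1)$ (w.h.p.) is covered too, because we can stop it when the budget is spent.

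Our first result concerns any fixed number of stages.

\begin{theorem}\label{thm_r}
Fix $r\geq3$, $\theta\in(1-1/r,1)$ and $\eps>0$. Every $r$-stage algorithm with budget
\[
m\leq\mc+n^{1-(r-1)(1-\theta)-\eps}
\]
succeeds with probability $o(1)$.
\end{theorem}

For two stages we determine the excess up to a polylogarithmic factor. Note that $1-\log2\approx0.307$.

\begin{theorem}\label{thm_two}
Fix $\theta\in(1/2,1)$.
\begin{enumerate}[(i)]
\item Every two-stage algorithm with budget $m\leq\mc+kp^{1-\log2}/\log^7n$ succeeds with probability $o(1)$.
\item There is a two-stage algorithm with budget $\mc+O(kp^{1-\log2})$ that succeeds w.h.p.
\end{enumerate}
\end{theorem}

Unlike the algorithm of \cite{HKL}, the one in (ii) decodes by exhaustive search. The two theorems show that for $\theta>1/2$, an excess of $n^{o(1)}$ requires at least $1/(1-\theta)$ stages. Hence no fixed number of stages achieves it for all $\theta$.

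The third result answers the question about the shape, for algorithms with excess $k^{1-\Omega(1)}$.

\begin{theorem}\label{thm_last}
\begin{enumerate}[(i)]
\item For fixed $\theta\in(1/2,1)$, $r\geq2$ and $\gamma>0$ there is $\gamma'>0$ with the following property. For every $r$-stage algorithm with budget at most $\mc+k^{1-\gamma}$, the probability that it succeeds and performs more than $k^{1-\gamma'}$ tests in stage $r$ is $o(1)$.
\item For fixed $\theta\in(0,1/2)$ there are $\gamma>0$ and a two-stage algorithm with budget at most $\mc+k^{1-\gamma}$ that w.h.p.\ succeeds and performs $\Omega(k\log n)$ tests in its second stage.
\end{enumerate}
\end{theorem}

We write $m_i$ for the number of tests in stage $i$, and $T_i=m-m_1-\dots-m_i$ for the budget left afterwards. Both may depend on the outcomes of the stages before $i$. An individual \emph{survives stage $i$} if it lies in no negative test of stages $1,\ldots,i$.

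\subsection{Related work}
We refer to \cite{AJS} for a survey. Scarlett \cite{Scarlett} showed that two stages attain $(1+o(1))\mc$ if running time is ignored, and \cite{HKL,CGHL} achieved this in polynomial time. With an unrestricted number of stages, Hwang's algorithm \cite{Hwang} has excess $O(k)$, and Allemann \cite{Allemann} improved the constant. For two or more stages in our model, the best published lower bound we know is the counting bound itself, in the finite forms of \cite{BJA,Johnson}.

Stronger lower bounds are known in more restrictive models. M\'ezard and Toninelli \cite{MT} treat two-stage algorithms that make no errors and test all undetermined individuals separately in the second stage. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL} found the first-order threshold for one stage. Both arguments count individuals whose tests are all made positive by others. Agarwal, Jaggi and Mazumdar \cite{AJM} used the correlation between overlapping tests to improve the counting bound for one stage and $k=\Theta(n)$. Section~\ref{sec_first} exploits the same source of loss by a different method.

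Several of our tools are borrowed. In Section~\ref{sec_stage} we combine a random restriction, as used in circuit complexity \cite{FSS}, with the passage to a blockwise dense subfamily from \cite{GLMWZ}. Differentiating an entropy with respect to a parameter, as in Section~\ref{sec_first}, is familiar from the area theorem of coding theory \cite{MMRU}. Our upper bound uses a variant of the design with a near-constant number of tests per individual \cite{JAS}, and a first moment calculation split by overlap as in \cite{CGHL0}. Turning an approximate estimate into a subset of $\sigma$ by searching near it is an idea of McMorrow and Scarlett \cite{MS}, who carried it out with $(1+\eps)\mc$ tests.

\section{Proof of the lower bounds}

All estimates in this section are uniform over algorithms. By conditioning on the internal randomness we may thus assume that the algorithm is deterministic. A configuration is \emph{successful} if the algorithm recovers it. Distinct successful configurations have distinct sequences of outcomes. We always take $n$ to be large.

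The lower bounds follow from two propositions.

\begin{proposition}\label{prop_stage}
Fix $\theta,\eps\in(0,1)$ and $r\geq1$. Consider an $r$-stage algorithm with budget $m\leq\mc+R$, where $R\geq0$. W.h.p., either the algorithm fails or
\[
m_i\leq n^\eps\left(R+\frac{T_i+1}{p}\right)\qquad\text{for all }i\leq r .
\]
\end{proposition}

\begin{proposition}\label{prop_first}
Fix $\theta\in(1/2,1)$ and $r\geq 1$. An $r$-stage algorithm with budget $m\leq\mc+kp^{1-\log2}/\ell^7$ and with $m_1\geq\mc-k$ succeeds with probability $o(1)$.
\end{proposition}

Both proofs use the following counting lemma.

\begin{lemma}\label{lem_regular}
Consider an $r$-stage algorithm with $r$ fixed and budget $m\leq\mc+R$. All but $o\big(\binom nk\big)$ successful configurations $\sigma$ have the following properties.
\begin{enumerate}[(a)]
\item Every $W\subseteq\sigma$ meets at most $2|W|\log_2n+R+\ell$ of the tests performed.
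\item For every $i$, at most $8\ell(T_i+1)/p$ healthy individuals survive stage $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $W$. If $W\subseteq\sigma$, then all tests that meet $W$ are positive, so the run is determined by the outcomes of the other tests. Hence there are at most $2^{m-t}$ successful $\sigma\supseteq W$ for which at least $t$ tests meet $W$. The number of exceptions to (a) is therefore at most
\[
\sum_{W\subseteq[n]}2^{m-R-\ell}n^{-2|W|}\leq2^{-\ell}(1+n^{-2})^n\binom nk .
\]

(b) Fix $i$ and $T$, and let $t=T+\lceil\ell\rceil$. Suppose that $\sigma$ is successful, has $T_i=T$ and violates (b) at stage $i$. Then it has at least $4t/p$ healthy survivors, and so there are at least $(4/p)^t$ sets $W$ of $t$ healthy survivors. The set $\sigma\cup W$ produces the same outcomes as $\sigma$ in stages $1,\ldots,i$. At most $2^T$ successful configurations share these outcomes, so the map $(\sigma,W)\mapsto\sigma\cup W$ is at most $2^T$-to-one. Since $\binom n{k+t}\leq p^{-t}\binom nk$, there are at most $2^T4^{-t}\binom nk\leq2^{-T}4^{-\ell}\binom nk$ such $\sigma$. Now sum over $T$ and $i$.
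\end{proof}

We call a successful configuration with properties (a) and (b) \emph{regular}.

\subsection{The size of a stage}\label{sec_stage}
We prove Proposition~\ref{prop_stage} by showing that, if a stage is too large, then most of the outcomes up to that stage can also be explained by far fewer than $k$ individuals. There are too few small sets for this to happen often.

Fix $i$. A \emph{history} is a sequence of outcomes of stages $1,\ldots,i-1$. It determines the tests of stage $i$, as well as $T_i$ and
\[
\Gamma=R+(T_i+1)/p\geq\max\{R+\ell,\,T_i\}.
\]
From now on we only consider histories with $m_i>n^\eps\Gamma$. We must show that together they account for $o\big(\binom nk\big)$ regular configurations.

Fix such a history, and write $\partial W$ for the set of tests of stage $i$ that meet $W$. For each regular $\sigma$ with this history, choose $W(\sigma)\subseteq\sigma$ to maximise $|\partial W|-3|W|\log_2n$. The maximum is non-negative, so Lemma~\ref{lem_regular}(a) gives
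\begin{equation}\label{eq_core}
|W(\sigma)|\log_2n\leq\Gamma .
\end{equation}
By maximality, every $x\in\sigma$ lies in at most $3\log_2n$ tests of stage $i$ outside $\partial W(\sigma)$.

Let $J=\lceil4/\eps\rceil$, and let $I$ contain each test of stage $i$ independently with probability $n^{-\eps/4}$. Call a regular $\sigma$ \emph{good} if every $x\in\sigma$ lies in at most $J$ tests of $I\setminus\partial W(\sigma)$. A given regular $\sigma$ fails to be good with probability at most $n(3n^{-\eps/4}\log_2n)^{J+1}=o(1)$. By the Chernoff and Markov inequalities we can therefore fix, for each history, a set $I$ with
\begin{equation}\label{eq_I}
|I|\geq n^{3\eps/4}\Gamma/2
\end{equation}
such that all but an $o(1)$ fraction of the regular configurations with this history are good.

A \emph{cell} consists of a history together with outcomes for the tests of stage $i$ outside $I$. A subset of $[n]$, of any size, \emph{lies in} the cell if it produces all these outcomes. No set lies in two cells. A cell contains at most $2^{|I|+T_i}$ successful configurations. Call it \emph{rich} if it contains at least $2^{|I|+T_i-R-\ell}$ good ones.

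\begin{lemma}\label{lem_rich}
There is $c=c(\eps)>0$ such that every rich cell contains a set of size at most $k-c|I|$.
\end{lemma}

\begin{proof}
By \eqref{eq_core}, $W(\sigma)$ takes at most $2^{\Gamma+1}$ values. At most $2^{T_i}$ good configurations of the cell have the same outcomes on $I$. So we can find a family $\mathcal A$ of at least $2^{|I|-3\Gamma}$ good configurations in the cell that have the same set $W=W(\sigma)$ and pairwise distinct outcomes on $I$.

\emph{Step 1: a subfamily with locally uniform outcomes.}
Let $\eta=n^{-\eps/2}$. For $Z\subseteq I$ and $z\in\{0,1\}^Z$, let $\mathcal A_z$ consist of the members of $\mathcal A$ with outcomes $z$ on $Z$. Choose $(Z,z)$ to maximise $|\mathcal A_z|2^{(1-\eta)|Z|}$. Comparison with $Z=\emptyset$ gives
\[
2^{|I|-3\Gamma}\leq|\mathcal A_z|2^{(1-\eta)|Z|}\leq2^{|I|-\eta|Z|},
\]
so $|Z|\leq3\Gamma/\eta=o(|I|)$ by \eqref{eq_I}. Let $I'=I\setminus Z$, and let $Y$ be the outcome vector of a uniformly random member of $\mathcal A_z$. By maximality, $\Pr[Y_S=y]\leq2^{-(1-\eta)|S|}$ for all $S\subseteq I'$ and $y\in\{0,1\}^S$. Summing this over all patterns other than $y$, we obtain
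\begin{equation}\label{eq_pattern}
\Pr[Y_S=y]\geq2^{-|S|}-\eta|S|\geq2^{-|S|-1}\qquad\text{if }|S|\leq s_0:=\tfrac\eps4\log_2n .
\end{equation}
In particular, no test of $I'$ is constant on $\mathcal A_z$. Hence $I'\cap\partial W=\emptyset$.

\emph{Step 2: many individuals survive.}
Let $U$ be the union of the configurations in $\mathcal A_z$. No member of $U$ lies in a negative test of the cell or of $Z$. Since the configurations are good, each member of $U$ lies in at most $J$ tests of $I'$. Let $U_0$ be the set of those that lie in none, and let $U_1=U\setminus U_0$. Every test of $I'$ is sometimes positive, so
\begin{equation}\label{eq_U1}
|U_1|\geq|I'|/J\geq|I|/(2J).
\end{equation}
Members of $U_0$ always survive stage $i$. By \eqref{eq_pattern}, each member of $U_1$ survives with probability at least $2^{-J-1}$. On the other hand, Lemma~\ref{lem_regular}(b) allows at most $k+8\ell\Gamma$ survivors. Taking expectations and using \eqref{eq_I} and \eqref{eq_U1},
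\begin{equation}\label{eq_U0}
|U_0|+2^{-J-1}|U_1|\leq k+8\ell\Gamma=k+o(|U_1|).
\end{equation}

\emph{Step 3: few of them are needed.}
Let $F$ be the set of positive tests of the cell, including those of earlier stages, that miss $U_0$. Every $b\in F$ meets $\sigma\cap U_1$ for every $\sigma\in\mathcal A_z$. Thus Lemma~\ref{lem_regular}(a) gives $|F|=O(\ell|U_1|)$.

Moreover, $|b\cap U_1|>s_0$ for all $b\in F$. Otherwise, pick one test of $I'$ through each member of $b\cap U_1$. By \eqref{eq_pattern}, some $\sigma\in\mathcal A_z$ makes all the chosen tests negative. This $\sigma$ misses $b$, a contradiction.

Select each member of $U_1$ independently with probability $u=2^{-J-3}$. For each $b\in F$ that has no selected member, add one member of $b\cap U_1$. The expected size of the resulting set is at most $u|U_1|+|F|e^{-us_0}=(u+o(1))|U_1|$. Fix such a set of at most this size, and let $\tau$ be its union with $U_0$. Then $\tau$ meets all positive tests of the cell and no negative one, so it lies in the cell. By \eqref{eq_U0}, $|\tau|\leq k-2^{-J-2}|U_1|$. The lemma follows from \eqref{eq_U1}.
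\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_stage}]
Order each stage $i$ so that the tests of $I$ come last. The cells then form a prefix-free family of binary strings, of lengths $m-|I|-T_i$. Hence $\sum2^{|I|+T_i}\leq2^m$, where the sum is over all cells. So the cells that are not rich contain at most $2^{m-R-\ell}=o\big(\binom nk\big)$ good configurations.

To each rich cell assign the set from Lemma~\ref{lem_rich}. Different cells receive different sets. If the set has size $k-t$, then $t\geq c|I|>0$. As $T_i\leq\Gamma\leq|I|$, the cell then contains at most $4^{|I|}\leq4^{t/c}$ successful configurations. The total over all rich cells is at most
\[
\sum_{t\geq1}\binom n{k-t}4^{t/c}\leq\binom nk\sum_{t\geq1}\big(2p\,4^{1/c}\big)^t=o\left(\binom nk\right).
\]
A union bound over $i\leq r$ completes the proof.
\end{proof}

\subsection{The cost of a large first stage}\label{sec_first}
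We begin with a Poisson model. Fix tests labelled $1,\ldots,M$. We identify a test $b$ with its set of members, and write $\partial x$ for the set of tests containing $x$. Each individual receives an independent $\mathrm{Po}(\lambda)$ number of marks, and $Y_b=1$ if and only if $b$ contains a marked individual. With $Y_{<b}=(Y_1,\ldots,Y_{b-1})$, the total correlation of the outcomes is
\[
\Phi(\lambda)=\sum_bH(Y_b)-H(Y)=\sum_bI(Y_b;Y_{<b})\geq0 .
\]

\begin{lemma}\label{lem_poisson}
Let $\theta>1/2$ and $M=\mc+O(k)$. Suppose that every individual lies in at most $D=200\ell^2$ tests, and that $\big|p|b|-\log2\big|\leq1/\ell$ for every test $b$. Then $\Phi(p)=\Omega(kp^{1-\log2}/\ell^5)$.
\end{lemma}

The idea is that a test can be nearly independent of its predecessors only if a weighted count of its surviving members is nearly constant. After about $\log(1/p)$ tests per individual, too few members survive for that.

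We use the Hellinger distance $\hel(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. It is a metric, Markov kernels do not increase it, and its square is jointly convex and at most $\KL\mu\nu$. Writing $\|\varphi\|_\mu=(\Erw_\mu\varphi^2)^{1/2}$, the triangle inequality gives
\begin{equation}\label{eq_hel}
\|\varphi\|_\nu\leq\|\varphi\|_\mu+\hel(\mu,\nu)\qquad\text{whenever }|\varphi|\leq1 .
\end{equation}

\begin{proof}
Let $\Phi_0=\Phi(p)+1$. It suffices to bound $\Phi_0$ from below, and we may assume $\Phi_0\leq k/\ell^6$.

\emph{Step 1: choice of $\lambda$.}
The function $\Phi$ is smooth on $(0,\infty)$. Let $\lambda$ minimise $\Phi(\lambda)+\Phi_0\ell\log(\lambda/p)$ on $[p,\infty)$. Then
\begin{equation}\label{eq_lambda}
p\leq\lambda\leq pe^{1/\ell},\qquad\Phi(\lambda)\leq\Phi_0,\qquad-\lambda\Phi'(\lambda)\leq\Phi_0\ell .
\end{equation}
We work at this $\lambda$ from now on. Let $P$ be the law of $Y$. Let $\mu_x$ be the law of $Y$ after $x$ is given an extra mark. Put
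\[
\Lambda_b=\lambda|b|,\quad q_b=\Pr[Y_b=1],\quad Q_b=\Pr[Y_b=1\mid Y_{<b}],\quad g_b=Q_b-q_b,\quad\delta_b=\|g_b\|_P .
\]
Then $\Lambda_b=\log2+O(1/\ell)$ and $q_b=1/2+O(1/\ell)$. By Pinsker's inequality, $\sum_b\delta_b^2\leq\Phi_0$.

\emph{Step 2: marking a random member of a test changes little.}
Fix $b$. Let $P_b$ be the law of $Y_{<b}$, and $P_b^0$ its law given $Y_b=0$. Let $K$ be the Markov kernel that picks $x\in b$ uniformly and sets the coordinates in $\partial x$ to one. Thus $P_bK$ is the law of $Y_{<b}$ under $|b|^{-1}\sum_{x\in b}\mu_x$. We claim that
\begin{equation}\label{eq_step2}
h_b:=\hel(P_b,P_bK)=O(\delta_b),\qquad\Erw_{P_bK}\,g_b=O(\delta_b^2),\qquad\Erw_{P_bK}\,g_b^2=O(\delta_b^2).
\end{equation}

The members of $b$ receive $\mathrm{Po}(\Lambda_b)$ marks in total, so $P_b=P_b^0\exp(-\Lambda_b(\mathrm{Id}-K))$. Substitute $z=\Lambda_b(1-w)$ in $z/(e^z-1)$. The result is analytic and uniformly bounded for $|w|\leq2$, so it equals $\sum_jc_jw^j$ with $c_j=O(2^{-j})$. The identity $ze^{-z}=(1-e^{-z})\cdot z/(e^z-1)$ now yields
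\[
\Lambda_b(P_b-P_bK)=\sum_{j\geq0}c_j\,(P_b^0-P_b)K^j .
\]
The density of $P_b^0$ with respect to $P_b$ is $(1-Q_b)/(1-q_b)$, so $\chi^2(P_b^0\|P_b)=O(\delta_b^2)$. By data processing, the same bound holds for $\chi^2(P_b^0K^j\|P_bK^j)$. Also $\hel(P_b,P_bK^j)\leq jh_b$. For $|\varphi|\leq1$, the Cauchy--Schwarz inequality and \eqref{eq_hel} therefore give
\begin{equation}\label{eq_phi}
\big|\Erw_{P_b}\varphi-\Erw_{P_bK}\varphi\big|\leq O(\delta_b)\sum_{j\geq0}2^{-j}\|\varphi\|_{P_bK^j}\leq O(\delta_b)\big(\|\varphi\|_{P_b}+h_b\big).
\end{equation}
Take $\varphi=(\sqrt{P_b}-\sqrt{P_bK})/(\sqrt{P_b}+\sqrt{P_bK})$, with $0/0=0$. The left side of \eqref{eq_phi} is then $h_b^2$, and $\|\varphi\|_{P_b}\leq h_b$. Hence $h_b=O(\delta_b)$. Since $\Erw_{P_b}g_b=0$, the other two claims follow from \eqref{eq_phi} and \eqref{eq_hel} with $\varphi=g_b$.

\emph{Step 3: an approximation of $\mu_x$.}
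For $1\leq a\leq M+1$ define
\[
L_x(a)=\prod_{c\in\partial x,\ c<a}\frac{Y_c}{Q_c},
\]
where the product is zero as soon as some $Y_c$ is. If $c\in\partial x$ and all earlier tests of $x$ are positive, then $Q_c>0$, because $x$ might be marked. So $L_x$ is a martingale with mean one under $P$. Let $\nu_x$ be the probability measure with density $L_x(M+1)$ with respect to $P$. We claim that
\begin{equation}\label{eq_step3}
\lambda\sum_x\KL{\mu_x}{\nu_x}=O(\Phi_0\ell).
\end{equation}

Give each individual its own intensity $\lambda_x$ for a moment. Then $\partial P/\partial\lambda_x=\mu_x-P$, and so
\[
\frac{\partial H(Y)}{\partial\lambda_x}=\KL{\mu_x}P+H(\mu_x)-H(P)\geq\KL{\mu_x}P-\sum_{b\in\partial x}H(Y_b).
\]
The inequality holds because $H(\mu_x)$ is the entropy of the outcomes outside $\partial x$. In the same way, $\partial H(Y_b)/\partial\lambda_x$ equals $-\log q_b-H(Y_b)$ if $b\in\partial x$, and vanishes otherwise. Thus
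\[
-\frac{\partial\Phi}{\partial\lambda_x}\geq\KL{\mu_x}P+\sum_{b\in\partial x}\log q_b .
\]
Since $\log Q_b\leq\log q_b+g_b/q_b$, it follows that
\[
\KL{\mu_x}{\nu_x}=\KL{\mu_x}P+\sum_{b\in\partial x}\Erw_{\mu_x}\log Q_b\leq-\frac{\partial\Phi}{\partial\lambda_x}+\sum_{b\in\partial x}\frac{\Erw_{\mu_x}g_b}{q_b}.
\]
Multiply by $\lambda$ and sum over $x$. The first term contributes $-\lambda\Phi'(\lambda)\leq\Phi_0\ell$ by \eqref{eq_lambda}. The second contributes $O(\sum_b\delta_b^2)$ by \eqref{eq_step2}. This proves \eqref{eq_step3}.

\emph{Step 4: the weighted counts are nearly constant.}
For $a\leq b$ let
\[
f_b(a)=\frac1{|b|}\sum_{x\in b}L_x(a),\qquad e_b=\Erw\Big(\sqrt{f_b(b)}-1\Big)^2=2-2\,\Erw\sqrt{f_b(b)} .
\]
Here $e_b$ is the squared Hellinger distance between $P_b$ and the law of $Y_{<b}$ under $|b|^{-1}\sum_{x\in b}\nu_x$. Hence $e_b\leq2h_b^2+2|b|^{-1}\sum_{x\in b}\KL{\mu_x}{\nu_x}$. Each $x$ lies in at most $D$ tests, so \eqref{eq_step2} and \eqref{eq_step3} imply
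\begin{equation}\label{eq_upper}
\sum_be_b=O(\Phi_0\ell D).
\end{equation}
Let $\mathcal E_b$ be the event that $f_b(a)>4$ for some $a\leq b$. Stop the martingale $f_b$ at the first such $a$. The function $(\sqrt u-1)^2$ is convex, and it is at least $u/4$ for $u\geq4$. Optional stopping thus gives
\begin{equation}\label{eq_stop}
\frac1{|b|}\sum_{x\in b}\nu_x(\mathcal E_b)=\Erw\big[f_b(b)\mathbf 1_{\mathcal E_b}\big]\leq4e_b .
\end{equation}

\emph{Step 5: the weighted counts must fluctuate.}
Let $a<b$, $f=f_b(a)$ and $f'=f_b(a+1)$. If $f=0$, then $f'=0$. If $f>0$, the martingale property shows that
\[
\Erw\big[\sqrt f-\sqrt{f'}\,\big|\,Y_{<a}\big]=\Erw\Big[\frac{(\sqrt f-\sqrt{f'})^2}{2\sqrt f}\,\Big|\,Y_{<a}\Big].
\]
With conditional probability $1-Q_a$, test $a$ is negative. In that case $f'=f-w$, where $w=|b|^{-1}\sum_{x\in a\cap b}L_x(a)$. If also $f\leq4$, the fraction above is at least $w^2/64$. We keep only the diagonal terms of $w^2$ and sum over $a$ to obtain
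\begin{equation}\label{eq_lower}
e_b\geq\frac1{32|b|^2}\sum_{a<b}\ \sum_{x\in a\cap b}\Erw_{\nu_x}\big[(1-Q_a)L_x(a)\mathbf 1\{f_b(a)\leq4\}\big].
\end{equation}

The average number of tests per individual is $\bar d=\sum_b|b|/n=\log(1/p)+O(1)$. Let $X$ be the set of individuals in at least $\bar d-1$ tests. Then $|X|\geq n/D$. For $x\in X$, let $a(x)<b(x)$ be its last two tests. Let $\mathcal G_x$ be the event that $|g_c|\leq1/\ell$ for all $c\in\partial x$ and that $\mathcal E_{b(x)}$ does not occur.

By \eqref{eq_hel}, every event $\mathcal E$ satisfies $\nu_x(\mathcal E)\leq2\mu_x(\mathcal E)+2\KL{\mu_x}{\nu_x}$. Together with Markov's inequality this gives
\[
1-\nu_x(\mathcal G_x)\leq2\ell^2\sum_{c\in\partial x}\Erw_{\mu_x}g_c^2+2\KL{\mu_x}{\nu_x}+\nu_x(\mathcal E_{b(x)}).
\]
By \eqref{eq_step2}, \eqref{eq_step3}, \eqref{eq_upper} and \eqref{eq_stop}, the sum of the right side over $x\in X$ is $O(\Phi_0\ell D/\lambda)=o(n/D)$. Hence $\sum_{x\in X}\nu_x(\mathcal G_x)\geq n/(2D)$.

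Under $\nu_x$ all tests of $x$ are positive. So on $\mathcal G_x$ we have $1-Q_{a(x)}\geq1/3$ and
\[
L_x(a(x))\geq(2-O(1/\ell))^{\bar d-3}=\Omega(p^{-\log2}).
\]
Summing \eqref{eq_lower} over $b$ yields $\sum_be_b=\Omega(p^2\cdot(n/D)\cdot p^{-\log2})$. Comparison with \eqref{eq_upper} gives $\Phi_0=\Omega(kp^{1-\log2}/(\ell D^2))$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_first}]
Let $R=kp^{1-\log2}/\ell^7$. Suppose that the success probability is bounded away from zero along a subsequence. We turn the first stage into a design that contradicts Lemma~\ref{lem_poisson}. We repeatedly use a simple fact: if two coupled binary vectors of length at most $n$ differ in $t$ places on average, then their entropies differ by $O((t+1)\ell)$.

\emph{Removing large tests.}
Call a first-stage test \emph{large} if it has more than $2\ell/p$ members. By the Chernoff bound for the hypergeometric distribution, w.h.p.\ all large tests are positive and every other first-stage test contains at most $20\ell$ infected individuals. Let $\mathcal S$ be the set of regular configurations with these two properties, so that $|\mathcal S|=\Omega\big(\binom nk\big)$. Let $\sigma'$ be uniform on $\mathcal S$.

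Under $\sigma'$, each vector of first-stage outcomes has probability at most $2^{m-m_1}/|\mathcal S|$. Its entropy is therefore at least $m_1\log2-O(R)$. The large tests are constant, so there are only $O(R)$ of them. We delete them.

\emph{Removing heavy individuals.}
Call an individual \emph{heavy} if it lies in more than $D=200\ell^2$ of the remaining tests. Let $W$ be the set of heavy members of $\sigma'$, and suppose that it meets $t$ remaining tests. Double counting gives $D|W|\leq20\ell t$. Lemma~\ref{lem_regular}(a) then shows that $t\leq0.3t+R+\ell$, so $t=O(R)$. Thus removing all heavy individuals from all tests changes the entropy by $O(R\ell)$.

\emph{Passing to the Poisson model.}
Marton's inequality \cite{Marton} states that any distribution $\mu$ on $[n]^k$ can be coupled with any product distribution $\nu$ so that the expected Hamming distance is at most $\sqrt{k\KL\mu\nu/2}$. Let $\mu$ be the law of $\sigma'$ listed in random order, and let $\nu$ be uniform. Since $kp\to\infty$,
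\[
\KL\mu\nu=\log\frac{n^k}{k!\,|\mathcal S|}=O(kp).
\]
Hence $O(k\sqrt p)$ changes on average turn $\sigma'$ into $k$ independent uniform draws. A further $O(\sqrt k)=O(k\sqrt p)$ insertions or deletions on average make the number of draws $\mathrm{Po}(k)$. This is the Poisson model with $\lambda=p$. Each change affects at most $2D$ tests, so the entropy changes by $O(\ell^3k\sqrt p)=o(R)$.

\emph{Removing unbalanced tests.}
In the Poisson model, the entropy of the outcomes now falls short of $\log 2$ times their number by $O(R\ell)$. The same bound holds for every subset of the tests. A test with $\big|p|b|-\log2\big|>1/\ell$ has entropy $\log2-\Omega(\ell^{-2})$. So there are $O(R\ell^3)=o(k)$ such tests, and we delete them.

The remaining $\mc+O(k)$ tests satisfy the assumptions of Lemma~\ref{lem_poisson}. Yet they have $\Phi(p)=O(R\ell)=O(kp^{1-\log2}/\ell^6)$, a contradiction.
\end{proof}

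\subsection{Completing the proofs}
By adding empty tests to stage $r$, we may assume that the whole budget is always spent, so that $T_r=0$.

\begin{proof}[Proof of Theorem~\ref{thm_last}(i)]
By Proposition~\ref{prop_stage}, w.h.p.\ the algorithm fails or $m_r\leq n^\eps(k^{1-\gamma}+1/p)$. As $\theta>1/2$, we have $1/p=k^{1-\Omega(1)}$. Now take $\eps$ small.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm_r} and~\ref{thm_two}(i)]
Let $R$ be the excess allowed in the theorem at hand, with $r=2$ for Theorem~\ref{thm_two}. We may assume $m=\lfloor\mc+R\rfloor$. In both cases
\[
R\leq kp^{1-\log2}/\ell^7\qquad\text{and}\qquad R\leq kp^{r-2}n^{-\Omega(1)}.
\]
Moreover, $\theta>1-1/r$ implies $p^{-(r-1)}\leq kn^{-\Omega(1)}$.

Apply Proposition~\ref{prop_stage} with a small $\eps'>0$. W.h.p.\ the algorithm fails or
\[
T_{i-1}=T_i+m_i\leq2n^{\eps'}\big(R+(T_i+1)/p\big)\qquad(2\leq i\leq r).
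\]
Starting from $T_r=0$, these inequalities give
\[
m-m_1=T_1=O\big(n^{r\eps'}(R+1/p)\,p^{-(r-2)}\big)=o(k).
\]
So if $m_1<\mc-k$, the algorithm fails w.h.p. If $m_1\geq\mc-k$, it fails w.h.p.\ by Proposition~\ref{prop_first}.
\end{proof}

\section{Proof of the upper bounds}

In this section $\theta\in(0,1)$ is arbitrary. We fix $\sigma$ and take probabilities over the design.

\subsection*{Stage 1: finding most of $\sigma$ without false positives}

\begin{proposition}\label{prop_subset}
For a sufficiently large constant $C$, there is a one-stage design with
\[
m_1=\big\lceil\mc+C(kp^{1-\log2}+\ell^2)\big\rceil
\]
tests from which one can compute a set $\tau$ such that w.h.p.\ $\tau\subseteq\sigma$ and $|\sigma\setminus\tau|\leq kp^{1/3}$.
\end{proposition}

Let $s=\lceil k/\log2\rceil$ and write $m_1=ds+s'$ with $0\leq s'<s$. Then $d=\log(1/p)+O(1)$, where for large $n$ the error bound does not depend on $C$. We form $d$ \emph{layers} of $s$ tests. In each layer, every individual joins one uniformly random test. Every individual also joins each of the remaining $s'$ tests with probability $1-2^{-1/k}$. All choices are independent. Put $\alpha_0=e^{-200}$.

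\begin{lemma}\label{lem_global}
If $C$ is large, then w.h.p.\ every configuration $\sigma'$ with the same outcomes as $\sigma$ satisfies $|\sigma'\setminus\sigma|\leq\alpha_0k$.
\end{lemma}

\begin{proof}
Let $|\sigma'\setminus\sigma|=\alpha k$ with $\alpha>\alpha_0$, and let $\beta=1-\alpha$. On each of the last $s'$ tests, $\sigma$ and $\sigma'$ agree with probability exactly $2^{-\alpha}$.

Let $\pi$ be the probability that they agree on a given layer. Let $N\leq\beta k$ be the number of tests of the layer that meet $\sigma\cap\sigma'$. Replace the sizes of $\sigma\setminus\sigma'$ and $\sigma'\setminus\sigma$ by independent $\mathrm{Po}(\alpha k)$ variables; both equal $\alpha k$ with probability $\Omega(1/k)$. Then the other $s-N$ tests are independent. Since $k/s=\log2+O(1/k)$, we get
\begin{equation}\label{eq_layer}
\pi\leq O(k)\,\Erw\big[v^{s-N}\big],\qquad v=1-2^{1-\alpha}(1-2^{-\alpha}).
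\end{equation}

First let $\beta\leq\beta_0$, for a small constant $\beta_0>0$. Here $v=(1+O(\beta^2))/2$, so $\pi\leq O(k)2^{-s+\beta k}e^{O(\beta^2k)}$. At most $\binom nk(ep/\beta)^{\beta k}$ configurations have this overlap with $\sigma$. The expected number of them that agree with $\sigma$ on all tests is thus at most
\[
2^{\mc-m_1}e^{O(\ell^2)}\left(\frac{C_1p^{1-\log2}e^{C_1\beta d}}{\beta}\right)^{\beta k},
\]
where $C_1$ does not depend on $C$ or $\beta_0$, and the last factor is $1$ for $\beta=0$. If $\beta\leq1/d$, the last factor is $\exp(O(kp^{1-\log2}))$, because $(y/\beta)^\beta\leq e^y$. If $1/d<\beta\leq\beta_0$, it is at most one, provided $\beta_0$ is small. For large $C$, the expected number is therefore $o(1/k)$.

Now let $\alpha_0\leq\alpha\leq1-\beta_0$. In \eqref{eq_layer}, replace $|\sigma\cap\sigma'|$ by a $\mathrm{Po}(ys)$ variable and divide by the probability that it equals $\beta k$. With $y_0=\beta\log2$, and uniformly for $y_0/2\leq y\leq y_0$, Stirling's formula gives $\pi\leq k^{O(1)}e^{s\psi(y)}$, where
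\[
\psi(y)=\log\big(1-e^{-y}(1-v)\big)+y-y_0-y_0\log(y/y_0).
\]
We have $\psi(y_0)=-\alpha\log2$ and $\psi'(y_0)=2^\alpha-1>0$. By compactness, there is $c>0$ such that for every $\alpha$ in this range some such $y$ has $\psi(y)\leq-\alpha\log2-c$. At most $2^{\alpha\mc+O(k)}$ configurations have this overlap. The expected number that agree with $\sigma$ is at most $\exp(O(k)-cds)=o(1/k)$.

Summing over the at most $k$ values of $\alpha$ proves the lemma.
\end{proof}

From here on we only use the tests in the $d$ layers. A test is \emph{private} to $x\in\sigma$ if $x$ is its only infected member. Call $x\in\sigma$ \emph{weak} if it has fewer than $d/10$ private tests. A set $B$ of healthy individuals \emph{masks} $x\in\sigma$ if it meets at least $d/40$ of the private tests of $x$.

\begin{lemma}\label{lem_local}
W.h.p.\ the following statements hold.
\begin{enumerate}[(a)]
\item At most $kp^{1/3}$ individuals are weak.
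\item Every healthy individual lies in at most $d/100$ tests that contain a weak individual.
\item Every set $B$ of at most $2\alpha_0k$ healthy individuals masks at most $|B|/2$ individuals.
\end{enumerate}
\end{lemma}

\begin{proof}
In each layer independently, $x\in\sigma$ has a private test with probability $1/2+O(1/k)$. So it is weak with probability $O(2^{-0.53d})=O(p^{0.36})$, and (a) follows from Markov's inequality.

Condition on the tests of the infected individuals, and assume (a). Then (b) fails with probability at most $n2^dp^{d/300}=o(1)$.

For (c), let $|B|=j\geq1$ and $y=k/j\geq1/(2\alpha_0)$. Any $t$ given tests all meet $B$ with probability at most $(j/s)^t\leq y^{-t}$. We take a union bound over $B$, over $\lceil j/2\rceil$ masked individuals, and over the private tests of theirs that $B$ meets. The failure probability for size $j$ is at most
\[
\binom nj\binom k{\lceil j/2\rceil}2^{jd}y^{-jd/80}\leq\big(2e^2\,2^dp^{-1}y^{2-d/80}\big)^j\leq e^{-jd/2},
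\]
since $1/p=O(e^d)$. The sum over $j\geq1$ is $o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_subset}]
The decoder finds a configuration $\sigma'$ that produces the observed outcomes. Among all sets $\tau$ with $|\tau\setminus\sigma'|\leq\alpha_0k$, it returns one that minimises
\[
\cost(\tau)=\frac d{20}|\tau|+\#\{\text{positive tests in the layers that miss }\tau\}.
\]
Assume the conclusions of Lemmas~\ref{lem_global} and~\ref{lem_local}. Then every subset of $\sigma$ is a candidate, and $B=\tau\setminus\sigma$ has size at most $2\alpha_0k$. Let $A$ be the set of members of $\sigma\setminus\tau$ that are not weak. Let $A'\subseteq A$ consist of those not masked by $B$, so that $|A|\leq|A'|+|B|/2$.

We compare $\tau$ with $\tau'=(\tau\cap\sigma)\cup A$. A positive test that meets $\tau$ but not $\tau'$ meets $B$ and contains a weak individual. There are at most $d|B|/100$ such tests. Conversely, each member of $A'$ has at least $3d/40$ private tests that meet $\tau'$ but not $\tau$. Hence
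\[
0\geq\cost(\tau)-\cost(\tau')\geq\frac d{20}(|B|-|A|)-\frac d{100}|B|+\frac{3d}{40}|A'|\geq\frac{3d}{200}|B|+\frac d{40}|A'| .
\]
So $B$, $A'$ and $A$ are all empty. Thus $\tau\subseteq\sigma$, and every member of $\sigma\setminus\tau$ is weak.
\end{proof}

\subsection*{Stage 2: finding the rest}
As in \cite{HKL}, we finish with the standard {\tt COMP} algorithm.

\begin{lemma}\label{lem_comp}
If a set of at most $n$ individuals contains at most $k'$ infected ones, then $O((k'+1)\ell)$ parallel tests identify them w.h.p.
\end{lemma}

\begin{proof}
Use $\lceil6(k'+1)\ell\rceil$ tests, and let each individual join each test independently with probability $1/(k'+1)$. Declare the individuals in no negative test infected. A given test contains a given healthy individual and is negative with probability at least $1/(e(k'+1))$. So the error probability is at most $ne^{-6\ell/e}=o(1)$.
\end{proof}

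\begin{proof}[Proof of Theorem~\ref{thm_two}(ii)]
Apply Proposition~\ref{prop_subset}, and then apply Lemma~\ref{lem_comp} to $[n]\setminus\tau$. The excess is $O(kp^{1-\log2}+\ell^2+kp^{1/3}\ell)$. This is $O(kp^{1-\log2})$, because $\theta>1/2$ and $1/3>1-\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_last}(ii)]
Let $N=\Theta(n^{1/2-\theta})$ be a power of two, and form $n'=\lfloor n/N\rfloor$ disjoint groups of size $N$. Since $k^2N/n=o(1)$, w.h.p.\ no group contains two infected individuals and no leftover individual is infected. Assume this is the case.

In the first stage, treat the groups as individuals and apply Proposition~\ref{prop_subset}. This takes $\log_2\binom{n'}k+k^{1-\Omega(1)}$ tests. W.h.p.\ it yields a set $\tau$ of infected groups that omits only $k^{1-\Omega(1)}$ of them.

In the second stage, locate the infected member of each group in $\tau$ with $\log_2N$ tests, one for each binary digit of its index. In parallel, apply Lemma~\ref{lem_comp} to all other individuals. The second stage has $\Omega(k\log n)$ tests. Since $\binom{n'}kN^k\leq\binom nk$, the total is at most $\mc+k^{1-\Omega(1)}$.
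\end{proof}

\section{Concluding remarks}
For $\theta>1/2$, and with unrestricted running time, the term $\eps\mc$ in the theorem of \cite{HKL} can be replaced by $n^{\theta-(1-\theta)(1-\log2)+o(1)}$ and by no smaller power of $n$. The role of $\theta=1/2$ is visible in Lemma~\ref{lem_regular}(b). A successful algorithm can leave only about $n/k$ healthy individuals without a negative test, and $n/k$ is polynomially smaller than $k$ exactly when $\theta>1/2$.

Three questions remain. First, we have not determined the two-stage excess for $\theta\leq1/2$. For $\theta<1/2$, Theorem~\ref{thm_last}(ii) shows that an excess of $k^{1-\Omega(1)}$ no longer forces a small second stage. Second, we have no upper bound that matches Theorem~\ref{thm_r}. For three stages and $\theta>2/3$, our results place the optimal excess between $kp\,n^{-o(1)}$ and $O(kp^{1-\log2})$, so they do not decide whether a third stage helps. Third, we do not know whether the bound of Theorem~\ref{thm_two}(ii) can be attained in polynomial time.

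\end{document}
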